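# A short proof of the O(k²n⁴) bound for two-period robust airline pricing

Claude

*Autonomous unpublished manuscript*

**Abstract**

An airline sells a fixed cargo capacity over two periods, choosing among $k$ prices in the first period and $n$ in the second. Demand is a known function of price multiplied by a nonnegative random factor. The airline knows bounds on this factor, and may also know either its median or that it is symmetric about a given mean. Theorem 1 of Feng, Zhao and Jiang states that the resulting minimax regret model can be solved in time $O(k^2n^4)$. We give a short proof of this bound, counting arithmetic operations and comparisons, for all three kinds of information together. The second-period regret of each price is a maximum of three functions, each affine in the airline's remaining capacity. Consequently, each pair of first-period prices requires only $O(n^3)$ linear programs in three variables. The proof uses neither duality nor tables of cases.

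**Keywords** Robust pricing · Minimax regret · Partial information · Linear programming

## 1 Introduction

Cargo space that is unsold at departure earns nothing, and carriers must quote spot rates before they know much about demand. A carrier may be able to estimate a range, a median or a mean without being able to estimate a distribution. One response is to choose prices that minimize the worst expected shortfall against a seller who does know the distribution.

Feng et al. (2021) formulate this problem for two selling periods. Their main theorem gives a running time of $O(k^2n^4)$ under three kinds of information on the random demand factor: bounds, bounds and median, and bounds and mean with symmetry. Their argument dualizes a moment problem and solves the dual separately for each kind of information, which produces three tables with 41 rows in all. It then subdivides the plane of remaining capacities until the second-period regret is affine on every region.

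In this study, we prove the theorem under the same three kinds of information by a shorter route. A worst-case distribution can always be taken to consist of two equally likely scenarios. The airline sells out in zero, one or two of them, so the regret of a second-period price is a maximum of three branches. Once a branch is selected for every price, the remaining problem is a linear program, and few selections need to be tried.

The argument differs from the original in three ways. First, one identity and one scalar maximization replace the dual problems and the tables. Second, the minimum over second-period prices is left to a linear program, so its regions of linearity in the plane are never constructed or counted. Third, the time bound includes the work of setting up all subproblems. The only substantial outside result we use is that linear programs in three variables can be solved in linear time.

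Section 2 reviews related work. Section 3 states the model and derives its structure, and Sect. 4 proves the theorem. Section 5 gives an example, and Sect. 6 concludes. Propositions 2–4 are proved in the Appendix.

## 2 Literature review

Our study draws on three lines of work: minimax regret pricing, extremal distributions and computational geometry.

The closest work is Feng et al. (2021), to whom the model and the theorem are due. They form $T=O(n^2)$ cells, cut each into $O(T^2)$ subdomains, and use a total of $O(n^4)$ subdomains. The first two bounds by themselves give only $O(n^6)$, so we do not rely on that count, or on any of their propositions. Earlier, Chen et al. (2017) gave polynomial-time algorithms, based on systems of linear inequalities, for two-period minimax regret pricing with interval demand. Their model does not include median or symmetry information.

The reduction to two scenarios is a standard idea. Popescu (2005) treats convex classes of distributions, including symmetric ones, as mixtures of simple generating distributions. Perakis and Roels (2008) study newsvendor regret under such information. Proposition 1 is an elementary instance of this approach.

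Upper envelopes of segments and arrangements of curves are treated by Sharir and Agarwal (1995). The proof of Proposition 3 combines two known devices. One is to split segments at a common vertical line (see Hershberger 1989). The other is to cut windows of equal length at regularly spaced points, as in sliding-window maxima (van Herk 1992). We prove the counts we need directly. We quote only the following result.

**Linear programming in fixed dimension** (Megiddo 1984). *A linear program with a fixed number of variables and $N$ constraints can be solved, or found infeasible, deterministically in $O(N)$ arithmetic operations and comparisons.*

## 3 Model

We first restate the model of Feng et al. (2021) and then derive the three-branch form of the second-period regret.

### 3.1 Model setup

The airline has capacity $c$ and sets of positive prices $\Phi_1=\{a_1,\dots,a_k\}$ and $\Phi_2=\{b_1,\dots,b_n\}$. Demand at price $p$ in period $\tau$ is $d_\tau(p)\varepsilon$, where $d_\tau(p)\ge0$. Write $\delta_i=d_2(b_i)$.

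**Assumption 1** The random factor $\varepsilon$ takes values in $[l,u]$, where $0\le l\le u<\infty$.

**Assumption 2** The uncertainty set $\Psi$ is one of the following, where $m\in[l,u]$:

- (I) all distributions on $[l,u]$;
- (II) those with median $m$, meaning $\Pr(\varepsilon\le m)\ge\frac12$ and $\Pr(\varepsilon\ge m)\ge\frac12$;
- (III) those symmetric about the mean $m$.

These are the three settings of their Propositions 2–4. In (I), the value of $m$ is immaterial. In (III), we shrink $[l,u]$ to its largest subinterval centered at $m$. This leaves $\Psi$ unchanged and gives $l+u=2m$.

Let $x$ and $y$ be the capacities that remain to the airline and to the ideal decision-maker after the first period. We allow them to be any real numbers. The worst-case regret of price $b_i$ and the second-period regret are

$$
f_i(x,y)=\max_{j}\ \sup_{F\in\Psi}E_F\big[b_j\min\{y,\delta_j\varepsilon\}-b_i\min\{x,\delta_i\varepsilon\}\big],
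\qquad
\varphi(x,y)=\min_i f_i(x,y).
\tag{1}
$$

With first-period prices $p$ for the airline and $q$ for the ideal decision-maker, the pricing problem is

$$
\min_{p\in\Phi_1}\ \max_{q\in\Phi_1}\ W(p,q).
\tag{2}
$$

Feng et al. make the inner problem precise in their program (11). The two first-period demands $c-x$ and $c-y$ range over given intervals, subject to the condition that the higher price does not have the higher demand. The objective is $\varphi$ plus the first-period revenue gap, which is affine in these demands. Taken over all their subdomains, this program has the form

$$
W(p,q)=\max_{(x,y)\in P}\ \{L(x,y)+\varphi(x,y)\}.
\tag{3}
$$

We allow $L=L_{pq}$ to be any affine function, and $P=P_{pq}$ to be any nonempty compact set given by $O(1)$ linear inequalities.

Their initial formulation can also be read with one first-period factor driving both demands, and with the total regret averaged over that factor. In this reading,

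$$
W(p,q)=\sup_{F\in\Psi}E_F[h(\varepsilon)],
\qquad
h(z)=\big(qd_1(q)-pd_1(p)\big)z+\varphi\big(c-d_1(p)z,\ c-d_1(q)z\big).
\tag{4}
$$

We prove the theorem for both (3) and (4). Time is measured in arithmetic operations and comparisons.

### 3.2 Model structure analysis

For (I), (II) and (III) respectively, define the set of scenario pairs

$$
Z=\{(z,z):l\le z\le u\},\qquad Z=[l,m]\times[m,u],\qquad Z=\{(m-t,m+t):0\le t\le u-m\}.
$$

**Proposition 1** *For every continuous function $g$ on $[l,u]$,*

$$
\sup_{F\in\Psi}E_F[g(\varepsilon)]=\max_{(z_1,z_2)\in Z}\tfrac12\big(g(z_1)+g(z_2)\big).
$$

*Proof* Placing mass $\frac12$ at each of $z_1$ and $z_2$ gives a member of $\Psi$, which proves "$\ge$". The reverse inequality is immediate in (I). In (II), divide any atom at $m$ so that $F$ becomes an equal mixture of a distribution on $[l,m]$ and one on $[m,u]$. Then bound $g$ by its maximum on each interval. In (III), $E[g(\varepsilon)]=\frac12E[g(m-t)+g(m+t)]$ with $t=|\varepsilon-m|$. $\square$

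Feng et al. encode the median as $\Pr(\varepsilon\ge m)=\frac12$, which requires $l<m$. This smaller class gives the same supremum, because $z_1=m$ can be approached from below.

Proposition 1 lets us separate the two capacities. In the next statement, $s$ counts the scenarios in which the airline sells out.

**Proposition 2** *For every $i$ and all $x,y$,*

$$
f_i(x,y)=\max_{s\in\{0,1,2\}}f_{is}(x,y),\qquad f_{is}(x,y)=A_{is}(y)-\tfrac12 s\,b_i x,\qquad A_{is}=\max_j g_{ijs}.
\tag{5}
$$

*Each $g_{ijs}$ is a continuous piecewise linear function of $y$, has its breakpoints in $\{\delta_jl,\delta_jm,\delta_ju\}$, and can be computed in time $O(1)$.*

We call $f_{i0},f_{i1},f_{i2}$ the *branches* of $f_i$.

## 4 Polynomial algorithm design

We store a piecewise linear function of one variable as the ordered list of its maximal pieces. A *crossing* of two such functions is an isolated zero of their difference. Between consecutive breakpoints there is at most one crossing. Thus two functions with $N$ pieces in total have $O(N)$ crossings. Their sum, maximum and minimum have $O(N)$ pieces and can be found by one scan in time $O(N)$. We call this operation *merging*.

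The breakpoints in Proposition 2 are dilates of the same three numbers, and this keeps the functions $A_{is}$ small.

**Proposition 3** *Each $A_{is}$ has $O(n)$ pieces and can be computed in time $O(n^2)$.*

There are $3^n$ ways to select one branch for each price. However, the largest branch changes only across $3n$ curves, and following these curves finds every selection that is needed.

**Proposition 4** *Given $x_0\in\mathbb R$, one can list $O(n^3)$ pairs $(I,\sigma)$ in time $O(n^4)$, where $I$ is a closed interval and $\sigma\in\{0,1,2\}^n$, such that:*

*(a) each $A_{i\sigma_i}$ is affine on $I$, and its coefficients are listed with the pair;*

*(b) for every $(x,y)$ with $x\ge x_0$, some listed pair has $y\in I$ and $f_i(x,y)=f_{i\sigma_i}(x,y)$ for all $i$.*

**Theorem 1** *Under Assumptions 1 and 2, with $W$ given by either (3) or (4), the optimal value of (2) and an optimal first-period price can be computed deterministically in time $O(k^2n^4)$.*

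*Proof* There are $k^2$ pairs $(p,q)$, so it suffices to compute one value $W(p,q)$ in time $O(n^4)$.

For (3), apply Proposition 4 with $x_0=\min\{x:(x,y)\in P\}$. For each listed pair $(I,\sigma)$, solve

$$
\begin{aligned}
\underset{x,\,y,\,t}{\text{maximize}}\quad & L(x,y)+t\\
\text{subject to}\quad & (x,y)\in P,\quad y\in I,\\
& t\le f_{i\sigma_i}(x,y),\quad i=1,\dots,n.
\end{aligned}
\tag{6}
$$

Since $f_{i\sigma_i}\le f_i$, every feasible point has $t\le\varphi(x,y)$. Hence no program has value above $W(p,q)$. Conversely, let $(x,y)$ be optimal in (3). By (b), the point $(x,y,\varphi(x,y))$ is feasible in one of the programs. The largest value among the feasible programs therefore equals $W(p,q)$. By (a), each is a linear program with three variables and $n+O(1)$ constraints, so it takes time $O(n)$ by Megiddo's theorem. The total is $O(n^4)$.

For (4), substitute $x=c-d_1(p)z$ and $y=c-d_1(q)z$ into the $3n$ branches. Each becomes a continuous function of $z$ with $O(n)$ pieces, so together they have $O(n^3)$ breakpoints and pairwise crossings. A function formed from them by maxima and minima can have breakpoints only at these points. Hence $O(n)$ merges, each taking time $O(n^3)$, produce $h$. By Proposition 1, $W(p,q)$ equals

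$$
\max_{[l,u]}h,\qquad \tfrac12\max_{[l,m]}h+\tfrac12\max_{[m,u]}h,\qquad\text{or}\qquad \tfrac12\max_{m\le z\le u}\{h(z)+h(2m-z)\}
$$

in (I), (II) or (III), respectively. Each is found by a further scan in time $O(n^3)$. $\square$

An optimal second-period price at any $(x,y)$ is obtained by evaluating (5) and choosing an index $i$ with the smallest $f_i(x,y)$.

## 5 Numerical example

We illustrate (6) on an instance small enough to check by hand. Take median information with $(l,m,u)=(1,2,3)$, capacity $c=15$, and $(b_1,\delta_1)=(10,4)$, $(b_2,\delta_2)=(20,1)$. Consider $p=6$ and $q=30$, with first-period demands in $[4,12]$ and $[1,3]$. Then $P=[3,11]\times[12,14]$ and $L=30(15-y)-6(15-x)$. For $y\ge12$, formula (5) gives

$$
f_1=\max\{0,\ 60-5x,\ 100-10x\},\qquad f_2=\max\{50,\ 80-10x,\ 100-20x\}.
$$

The selections $(2,0)$ and $(1,0)$ suffice on $P$. Their programs have values $80$, at $(x,y)=(5,12)$, and $71$, at $(11,12)$. Thus $W(6,30)=80$. The maximum occurs where the airline is indifferent between its two second-period prices. The linear program finds this point without a subdivision being drawn there.

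## 6 Conclusion

We have reproved the $O(k^2n^4)$ bound of Feng et al. (2021) for all three kinds of information that they analyze. The proof rests on the fact that each second-period regret has only three possible slopes in the airline's remaining capacity. It does not require nominal demand to be monotone in price.

Two cases lie outside both their analysis and ours: a known mean without symmetry, and known higher moments. There a worst-case distribution need not consist of two equally likely scenarios, so a different argument would be required.

## Appendix

**Proof of Proposition 2** Every pair in $Z$ has $z_1\le z_2$, so

$$
\min\{x,\delta_iz_1\}+\min\{x,\delta_iz_2\}=\min\{\delta_iz_1+\delta_iz_2,\ \ x+\delta_iz_1,\ \ 2x\}.
$$

Apply Proposition 1 to (1), substitute this identity, and interchange the maxima. This gives (5) with

$$
g_{ijs}(y)=\tfrac12\max_{(z_1,z_2)\in Z}\ \sum_{r=1}^2\big[b_j\min\{y,\delta_jz_r\}-\lambda_rz_r\big],
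$$

where $(\lambda_1,\lambda_2)$ is $(b_i\delta_i,b_i\delta_i)$, $(b_i\delta_i,0)$ or $(0,0)$ for $s=0,1,2$.

To find the breakpoints, write $b=b_j$ and $\delta=\delta_j$, and consider the scalar problem

$$
\psi(v;\lambda,\alpha,\beta)=\max_{\alpha\le z\le\beta}\{b\min\{v,\delta z\}-\lambda z\}.
$$

A maximizer is $\beta$ if $\lambda\le0$, is $\alpha$ if $\lambda\ge b\delta$, and is otherwise the point of $[\alpha,\beta]$ nearest to $v/\delta$. Substituting it shows that $\psi$ is an explicit continuous piecewise linear function of $v$, with breakpoints in $\{\delta\alpha,\delta\beta\}$. With $\bar\lambda=(\lambda_1+\lambda_2)/2$, we have

$$
g_{ijs}(y)=
\begin{cases}
\psi(y;\bar\lambda,l,u) & \text{in (I)},\\[2pt]
\frac12\psi(y;\lambda_1,l,m)+\frac12\psi(y;\lambda_2,m,u) & \text{in (II)},\\[2pt]
b\min\{y,\delta m\}-\bar\lambda m+\frac12\psi\big(|y-\delta m|;\ b\delta-\lambda_1+\lambda_2,\ 0,\ u-m\big) & \text{in (III)}.
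\end{cases}
$$

The first two lines follow from the definition of $Z$. The third uses the identity

$$
\min\{y,\delta(m-t)\}+\min\{y,\delta(m+t)\}=2\min\{y,\delta m\}+\min\{|y-\delta m|,\delta t\}-\delta t\qquad(t\ge0),
$$

which is checked separately for $y\le\delta m$ and $y\ge\delta m$. In each line the breakpoints lie in $\{\delta l,\delta m,\delta u\}$, and the pieces can be written down in constant time. $\square$

**Proof of Proposition 3** A *segment* is an affine function on an interval, extended by $-\infty$ outside it. When counting pieces of a maximum of segments, we allow jumps and pieces equal to $-\infty$, and we ignore values at finitely many points. The merging bound still holds.

We first note that the maximum of $N$ segments with a common right endpoint, possibly infinite, has $O(N)$ pieces. As we move to the right, the top function changes only when a segment begins or when the top function is overtaken by a steeper one. An overtaken function stays below the steeper one up to the common endpoint, so it never returns to the top. There are therefore at most $2N$ changes. By reflection, the same holds for a common left endpoint.

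Split each $g_{ijs}$ into four segments, with domains

$$
(-\infty,\delta_jl],\qquad[\delta_jl,\delta_jm],\qquad[\delta_jm,\delta_ju],\qquad[\delta_ju,\infty),
$$

and discard one-point domains. As $j$ varies, this gives four families. By merging, it suffices to show that the maximum of each family has $O(n)$ pieces. The first and last families have a common endpoint. A middle family has domains $[\delta_j\alpha,\delta_j\beta]$ for fixed $0\le\alpha<\beta$, and these also have a common endpoint if $\alpha=0$.

If $\alpha>0$, put $\rho=\beta/\alpha$. The endpoints of each domain have ratio $\rho$, so the domain contains an integer power $\rho^\nu$. Cut it there into a left part, contained in $[\rho^{\nu-1},\rho^\nu]$, and a right part, contained in $[\rho^\nu,\rho^{\nu+1}]$. Left parts with the same $\nu$ have a common right endpoint, and left parts with different $\nu$ have disjoint interiors. Summing over the values of $\nu$ that occur shows that the maximum of all left parts has $O(n)$ pieces. The same holds for the right parts, and one merge completes the count.

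These cuts are used only for counting. To compute $A_{is}$, merge $g_{i1s},\dots,g_{ins}$ one at a time. The count applies to every partial maximum, so each merge takes time $O(n)$. $\square$

**Proof of Proposition 4** Compute all the functions $A_{is}$, in total time $O(n^3)$. For $s<s'$, formula (5) gives

$$
f_{is}(x,y)\ge f_{is'}(x,y)\iff x\ge\xi_{iss'}(y):=\frac{2\big(A_{is'}(y)-A_{is}(y)\big)}{(s'-s)\,b_i}.
\tag{7}
$$

Let $\Xi$ consist of these $3n$ functions and the constant function $x_0$. Each has $O(n)$ pieces by Proposition 3. Let $\sigma_i(x,y)$ be the smallest $s$ that maximizes $f_{is}(x,y)$. It is determined by the outcomes of the comparisons (7). Hence the vector $\sigma(x,y)$ depends only on the set

$$
\{\eta\in\Xi:\eta(y)\le x\}.
\tag{8}
$$

Fix $\xi\in\Xi$. Mark on the $y$-axis the breakpoints of all the $A_{is}$ and the crossings of $\xi$ with every other member of $\Xi$. There are $O(n^2)$ marks. The marks and the open intervals complementary to them partition the axis into $O(n^2)$ cells. On each cell, every $A_{is}$ is affine and every difference $\xi-\eta$ has constant sign, possibly zero. Thus $\sigma(\xi(y),y)$ is constant on the cell. List this vector together with the closure $I$ of the cell. Doing so for every $\xi\in\Xi$ produces $O(n^3)$ pairs, and each $A_{is}$ is affine on each $I$ by continuity.

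For one $\xi$, finding and sorting the marks takes time $O(n^2\log n)$. Visit the cells in order, keeping track of the current piece of each $A_{is}$. Evaluating the $3n$ branches at $(\xi(y),y)$ for one $y$ in the cell gives the vector and the coefficients required in (a), in time $O(n)$ per cell. The total time is $O(n^4)$.

For (b), let $x\ge x_0$. The set (8) contains the constant $x_0$, so we may choose a member $\xi$ of it with the largest value $\xi(y)$. Replacing $x$ by $\xi(y)$ does not change (8). Therefore $\sigma(x,y)=\sigma(\xi(y),y)$, and the pair listed for $\xi$ and the cell containing $y$ satisfies (b). $\square$
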